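\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\def\N{\mathbf{N}}
\def\R{\mathbf{R}}
\def\B{\mathbf{B}}
\def\G{\mathbf{G}}
\def\E{\mathbf{E}}
\def\code#1{\mathbf{#1}}
\def\tr#1{\overset{#1}{\mapsto}}
\def\sem#1{\llbracket #1\rrbracket}
\def\trip#1#2#3{\{#1\}\;#2\;\{#3\}}
\def\wpre{\mathrm{wp}}
\def\proofcase#1{\medskip\noindent\textbf{Case #1.}}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of Relative Completeness for\\
the NRB Logic with Arithmetical Assertions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note gives a short proof of Breuer and Pickin's completeness theorem
for the NRB verification logic over their model of coloured transitions.
The proof covers nondeterministic programs too, a case they left open.
Completeness is relative to the truths of arithmetic. We assume that
assertions are arithmetical formulae, that subroutines are non-recursive
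and exit only by return or throw, and that a postcondition respects the
assumptions on any free labels. Examples show that the rules need each of
these conditions even for deterministic programs.
\end{abstract}

\section{Introduction}

NRB is a Hoare logic developed for the automatic analysis of large bodies
of C code, notably the Linux kernel. Its postconditions distinguish the
ways in which a statement can end: normally, or by a return, a break, a
goto or an exception. Breuer and Pickin \cite{BP} model a program as a set
of state transitions, each `coloured' by one of these endings. Their main
result \cite[Theorem~2]{BP} says that, for deterministic programs, the
logic proves every triple that is true in the model, given the truths of
the assertion language. They leave the nondeterministic case open.

Determinism enters their argument at the sequence $P;Q$. They divide the
precondition according to the colour with which $P$ ends, make a
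derivation for each piece, and join the results, using determinism to show
that the pieces cover the precondition. Alongside the induction they build
a weakest precondition formula for each construct.

Both steps can be omitted. To obtain a postcondition for $P$ from one for
$P;Q$, overwrite its normal component with the weakest precondition of
$Q$, and keep all the other components. One application of the sequence
rule then serves for every colour. Handlers, loops and label declarations
are dealt with by overwriting other components. We never need to know what
a weakest precondition formula looks like, and one argument shows that it
exists for all constructs together.

The ingredients are classical. Relative completeness and the method of
choosing intermediate assertions semantically are due to Cook \cite{Cook};
we use the weakest precondition form \cite{Clarke,Apt}. Label assumptions
go back to Clint and Hoare \cite{CH}, and separate postconditions for
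jumps appear in Arbib and Alagi\'c \cite{AA}. The closest earlier work on
other logics is de~Bruin's completeness proof for gotos \cite{dB} and the
proofs of Nipkow \cite{Nipkow} and Schirmer \cite{Schirmer} for exceptions
and nondeterminism. Overwriting one component of a postcondition is a
standard device in such logics; see \cite{LHL} for a recent instance. The
contribution here is to show that this method suffices for the rules and
model of NRB, and to identify the conditions that the theorem requires.

Section~\ref{sec:model} presents the model and the rules and shows that
the sets we need are definable. It also notes that the label rule is
unsound for the model as printed in \cite{BP}, and gives a small repair.
Section~\ref{sec:complete} proves completeness for the printed model, and
then for the repaired one. It closes with deterministic counterexamples to
the theorem without the conditions listed in the abstract, which
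\cite{BP} does not state. References to \cite{BP} are to the arXiv text;
we have not consulted the proceedings version.

\section{Semantic Model}
\label{sec:model}

Fix finite sets of variables, labels $l$ and exception kinds $k$; any one
verification problem mentions only finitely many. A \emph{state} gives an
integer value to each variable, and $S$ is the set of states. The
\emph{colours} are $\N$, $\R$, $\B$, $\G_l$ and $\E_k$. A
\emph{transition} $s\tr\iota t$ consists of two states and a colour.
Programs are given by
\begin{align*}
P,Q::={}&\code{skip}\mid\code{return}\mid\code{break}\mid\code{throw}\;k
 \mid\code{goto}\;l\mid x{=}e\mid P;Q\mid b{\to}P\\
&\mid (P\shortmid Q)\mid\code{do}\;P\mid P:l\mid\code{label}\;l.P
 \mid\code{call}\;h\mid\code{try}\;P\;\code{catch}(k)\;Q ,
\end{align*}
where $e$ is a piecewise linear term and $b$ is a formula of linear
arithmetic. Here $b{\to}P$ is a guarded statement, $P\shortmid Q$ is
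nondeterministic choice, $P:l$ places the label $l$ after $P$, and
$\code{label}\;l.P$ declares it. A label already in scope is not declared
again. The body $[h]$ of a subroutine $h$ has no free labels.

Let $g$ assign a set $g_l\subseteq S$ to each label in scope, thought of
as the states that arrive there by a jump. Table~\ref{tab:model} defines
the set $\sem P_g$ of transitions of $P$. Every clause is monotone, so the
least sets it mentions exist and $\sem P_g$ grows with $g$.

\begin{table}[t]
\caption{The model of \cite[Table~5]{BP}. Each program has the least set
of transitions shown, and $g$ is unchanged unless indicated. Following the
explanations in \cite{BP}, a loop repeats after an $\N$-transition and a
declaration deletes the $\G_l$-transitions.}
\label{tab:model}
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{@{}p{0.25\textwidth}@{\quad}p{0.70\textwidth}@{}}
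\hline
$\code{skip}$, $\code{return}$, $\code{break}$,\newline
$\code{throw}\;k$, $\code{goto}\;l$
 & $s\tr\iota s$ for all $s$, where $\iota$ is $\N,\R,\B,\E_k,\G_l$
   respectively\\
$x{=}e$ & $s\tr\N s[x:=e(s)]$ for all $s$\\
$P;Q$ and\newline $\code{try}\;P\;\code{catch}(k)\;Q$
 & with $\kappa=\N$ and $\kappa=\E_k$ respectively:\newline
   each $s\tr\iota t$ of $P$ with $\iota\ne\kappa$;\newline
   $s\tr\iota u$ when $P$ has $s\tr\kappa t$ and $Q$ has $t\tr\iota u$\\
$b{\to}P$ & each $s\tr\iota t$ of $P$ such that $s$ satisfies $b$\\
$P\shortmid Q$ & each transition of $P$ and each transition of $Q$\\
$\code{do}\;P$
 & $s\tr\N t$ when $P$ has $s\tr\B t$;\newline
   each $s\tr\iota t$ of $P$ with $\iota\ne\N,\B$;\newline
   $s\tr\iota u$ when $P$ has $s\tr\N t$ and $\code{do}\;P$ has
   $t\tr\iota u$\\
$P:l$ & each transition of $P$; $s\tr\N t$ for all $s\in S$ and
   $t\in g_l$\\
$\code{label}\;l.P$
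 & each $s\tr\iota t$ in $\sem P_{g[l:=\gamma]}$ with $\iota\ne\G_l$,
   where $\gamma$ is the least set such that every $\G_l$-transition in
   $\sem P_{g[l:=\gamma]}$ ends in $\gamma$\\
$\code{call}\;h$
 & $s\tr\N t$ when $s\tr\R t$ is in $\sem{[h]}_\emptyset$;
   each $s\tr{\E_k}t$ in $\sem{[h]}_\emptyset$\\
\hline
\end{tabular}
\end{table}

We assume that subroutines are \emph{proper}: none calls itself, directly
or indirectly, and every transition of a body has colour $\R$ or some
$\E_k$. In particular, the \emph{syntax tree} of a program, with a copy of
$[h]$ placed below each $\code{call}\;h$, is finite.

An \emph{assertion} is a first-order formula over
$(\mathbb Z,+,\times,<)$, which we identify with the set of states that
satisfy it. A \emph{postcondition} $q$ consists of one assertion $q_\iota$
for each colour, and is also written $\bigvee_\iota\iota\,q_\iota$ with
empty components omitted. This covers all the modal formulae of
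\cite{BP}: to find $q_\iota$, replace each modal subformula $\kappa\,q'$
by $q'$ if $\kappa=\iota$ and by $\bot$ otherwise. Inclusion of
postconditions is componentwise, and $q[\kappa:=r]$ is $q$ with its
$\kappa$-component replaced by $r$.

\begin{definition}
Let $p$ and all the $g_l$ be assertions, let $q$ be a postcondition, and
put
\[
\wpre_g(P,q)=\{s\in S\mid t\in q_\iota
 \text{ whenever } s\tr\iota t\in\sem P_g\}.
\]
The judgement $g\triangleright\trip pPq$ is \emph{valid} if
$p\subseteq\wpre_g(P,q)$. It is \emph{coherent} if
$q_{\G_l}\subseteq g_l$ for every label $l$ in scope.
\end{definition}

\noindent
Coherence is the proviso that \cite{BP} attaches to the rule of
consequence. For a whole program no labels are in scope, so it holds
automatically.

Table~\ref{tab:rules} gives the rules in this notation. Any true inclusion
may be used as a side condition, which is the sense in which completeness
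is relative. The family in [or] may be empty, giving $\trip\bot Pq$, law
(2) of \cite{BP}. We omit two rules that we do not need, for conjunctions
of postconditions and non-empty disjunctions of assumptions.

\begin{table}[t]
\caption{Rules of \cite[Table~1]{BP}; the names [ax], [or] and [con] are
ours. Assumptions $g$ are unchanged unless shown. The schematic part
$\mathcal E_i x$ of a postcondition in \cite{BP} is read as one assertion
for each remaining colour. In [lbl] and [try] these include $\B$, as in
\cite[Theorem~1]{BP}.}
\label{tab:rules}
\small
\begin{gather*}
\frac{}{\trip pA{\iota\,p}}\,\text{[ax]}\quad
\text{for }(A,\iota)=(\code{skip},\N),(\code{return},\R),
 (\code{break},\B),(\code{throw}\;k,\E_k)
\\[1ex]
\frac{p\subseteq g_l}{\trip p{\code{goto}\;l}{\G_l\,p}}\,\text{[go]}
\qquad
\frac{}{\trip{r[e/x]}{x{=}e}{\N r}}\,\text{[let]}
\\[1ex]
\frac{\trip pP{q[\N:=r]}\quad\trip rQq}{\trip p{P;Q}q}\,\text{[seq]}
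\qquad
\frac{\trip pP{q[\E_k:=r]}\quad\trip rQq}
     {\trip p{\code{try}\;P\;\code{catch}(k)\;Q}q}\,\text{[try]}
\\[1ex]
\frac{\trip{p\land b}Pq}{\trip p{b{\to}P}q}\,\text{[grd]}
\qquad
\frac{\trip pPq\quad\trip pQq}{\trip p{P\shortmid Q}q}\,\text{[dsj]}
\\[1ex]
\frac{\trip rP{q[\N:=r,\,\B:=q_\N]}}
     {\trip r{\code{do}\;P}{q[\B:=\bot]}}\,\text{[do]}
\qquad
\frac{\trip pPq\quad g_l\subseteq q_\N}{\trip p{P:l}q}\,\text{[frm]}
\\[1ex]
\frac{g[l:=r]\triangleright\trip pP{q[\G_l:=r]}}
     {g\triangleright\trip p{\code{label}\;l.P}{q[\G_l:=\bot]}}
     \,\text{[lbl]}
\qquad
\frac{\emptyset\triangleright\trip p{[h]}{\R r\lor\bigvee_k\E_k r_k}}
     {g\triangleright\trip p{\code{call}\;h}{\N r\lor\bigvee_k\E_k r_k}}
     \,\text{[sub]}
\\[1ex]
\frac{\trip{p_i}Pq\ \text{ for all }i}{\trip{\bigvee_i p_i}Pq}
 \,\text{[or]}
\\[1ex]
\frac{g'\triangleright\trip{p'}P{q'}\quad p\subseteq p'\quad q'\subseteq q
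      \quad q_{\G_l}\subseteq g_l\subseteq g'_l\text{ for $l$ in scope}}
     {g\triangleright\trip pPq}\,\text{[con]}
\end{gather*}
\end{table}

We use two textbook facts \cite[Chapters~7 and~10]{Winskel}. By G\"odel's
coding, arithmetical formulae can quantify over finite sequences of
integers and refer to their entries. By Beki\'c's principle \cite{Bekic},
nested least fixpoints are simultaneous ones: for monotone maps $F,H$ on
complete lattices, the least solution of $u=F(u,v)$, $v=H(u,v)$ is found by
taking the least solution $v(u)$ of the second equation and then the least
solution of $u=F(u,v(u))$.

\begin{proposition}
\label{prop:def}
If every $g_l$ is an assertion, then so is $\wpre_g(P,q)$ for every
program $P$ with proper subroutines and every postcondition $q$. If $P$ is
a label declaration, its set $\gamma$ is an assertion too.
\end{proposition}

\begin{proof}
Introduce an unknown relation on states for each colour and each node of
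the syntax tree of $P$, and an unknown set $\gamma$ for each declaration
in the tree. Table~\ref{tab:model} becomes a finite list of clauses, each
putting a tuple into one unknown provided that an arithmetical condition
holds and at most two other tuples belong to specified unknowns. At a node
$Q:l$, the requirement $t\in g_l$ refers to the unknown $\gamma$ of the
declaration of $l$, or is an arithmetical condition if $l$ is free in $P$.

By Beki\'c's principle, the sets defined by the table are the least
simultaneous solution of these clauses. So a tuple belongs to one of them
exactly when that fact ends a finite list of membership facts, each
following from earlier ones by a clause. G\"odel's coding expresses this
by a formula. Thus $\gamma$ and the relations $s\tr\iota t\in\sem P_g$ are
definable, and $\wpre_g(P,q)$ is defined by
$\bigwedge_\iota\forall t\,(s\tr\iota t\in\sem P_g\Rightarrow
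t\in q_\iota)$.
\qed
\end{proof}

That is all the preparation that completeness needs. The rest of this
section concerns soundness, where the printed model requires a correction.

\begin{example}
\label{ex:unsound}
Taking $x=0$ as the assumption at $l$, the rules [go], [con], [frm] and
[lbl] derive
\[
\trip{x=0}{\code{label}\;l.(\code{goto}\;l:l)}{\N(x=0)}.
\]
This is true of actual executions. But Table~\ref{tab:model} collects
$\gamma$ from all initial states, so $\gamma=S$, the block has every
transition $s\tr\N t$, and the triple is not valid.
\end{example}

\noindent
The worked examples of \cite{BP} start from a single state, which suggests
the remedy. In the \emph{refined model}, the transitions of
$\code{label}\;l.P$ from $s$ are defined using, in place of $\gamma$, the
least set $\gamma(s)$ such that every $\G_l$-transition \emph{from $s$} in
$\sem P_{g[l:=\gamma(s)]}$ ends in $\gamma(s)$. The two models agree on
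programs without declarations.

\begin{theorem}[Soundness]
\label{thm:sound}
Every judgement derivable by Table~\ref{tab:rules} is valid in the refined
model.
\end{theorem}

\begin{proof}
We check that each rule preserves validity. For [do], the premise makes
the set of transitions $s\tr\iota t$ satisfying
$s\in r\Rightarrow t\in q[\B:=\bot]_\iota$ closed under the three loop
clauses, so this set contains all transitions of the loop. For [lbl], let
$s\in p$. The premise and leastness give $\gamma(s)\subseteq r$. Hence the
transitions of the block from $s$ lie in $\sem P_{g[l:=r]}$, and none has
colour $\G_l$. For [con], use that the model grows with $g$. Rule [or] is
immediate, and each other rule follows directly from its line of
Table~\ref{tab:model}.
\qed
\end{proof}

\section{Completeness without determinism}
\label{sec:complete}

We work in the model of Table~\ref{tab:model}. Let
$g\triangleright\trip pCq$ be valid and coherent. We derive it by
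induction on the syntax tree of $C$, and record the theorem afterwards.

If $p$ is empty, use the empty instance of [or]. Otherwise we find valid
premises for the rule belonging to $C$. The sets we choose are assertions
by Proposition~\ref{prop:def}. The premises are coherent because $g$ and
the components $q_{\G_l}$ are passed on unchanged, except in the last two
cases, where coherence is checked. So the premises are derivable by
induction. Since the goal is coherent, we may finish with [con].

\proofcase{$P;Q$ and $\code{try}\;P\;\code{catch}(k)\;Q$}
Let $\kappa$ be $\N$ or $\E_k$ respectively, and put $r=\wpre_g(Q,q)$.
Then $\trip rQq$ is valid. Consider a transition $s\tr\iota t$ of $P$ with
$s\in p$. If $\iota\ne\kappa$, it is a transition of $C$, so
$t\in q_\iota$. If $\iota=\kappa$, every transition of $Q$ from $t$ gives
a transition of $C$ from $s$ with the same colour and final state, so
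$t\in r$. Thus $\trip pP{q[\kappa:=r]}$ is valid. Apply [seq] or [try].

\proofcase{$\code{do}\;P$}
Put $r=\wpre_g(C,q)$, so that $p\subseteq r$. Consider a transition
$s\tr\iota t$ of $P$ with $s\in r$. If $\iota=\N$, every transition of $C$
from $t$ gives one from $s$ with the same colour and final state, so
$t\in r$. If $\iota=\B$, then $C$ has $s\tr\N t$, so $t\in q_\N$.
Otherwise $C$ has $s\tr\iota t$, so $t\in q_\iota$. Thus
$\trip rP{q[\N:=r,\,\B:=q_\N]}$ is valid. Apply [do] and [con].

\proofcase{atomic statement}
For $x{=}e$, validity says that $p\subseteq q_\N[e/x]$; apply [let] and
[con]. Any other atomic statement has the transitions $s\tr\iota s$ for a
single colour $\iota$, and validity says that $p\subseteq q_\iota$. Apply
[ax] or [go], and then [con]. The side condition of [go] holds because
$p\subseteq q_{\G_l}\subseteq g_l$.

\proofcase{$b{\to}P$ and $P\shortmid Q$}
Every transition constrained by a premise of [grd] or [dsj] is a
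transition of $C$ from $p$, so these premises are valid.

\proofcase{$P:l$}
The transitions of $P$ are transitions of $C$, so $\trip pPq$ is valid.
Choose $s\in p$. Since $C$ has $s\tr\N t$ for every $t\in g_l$, we have
$g_l\subseteq q_\N$. Apply [frm].

\proofcase{$\code{label}\;l.P$}
Take the set $\gamma$ of Table~\ref{tab:model}. A transition in
$\sem P_{g[l:=\gamma]}$ either has colour $\G_l$ and ends in $\gamma$, or
is a transition of $C$. Thus
$g[l:=\gamma]\triangleright\trip pP{q[\G_l:=\gamma]}$ is valid. It is
coherent, since both entries for $l$ are $\gamma$. Apply [lbl] and [con].

\proofcase{$\code{call}\;h$}
As $h$ is proper, every transition of $[h]$ becomes a transition of $C$
when $\R$ is renamed $\N$. Thus
$\emptyset\triangleright\trip p{[h]}{\R q_\N\lor\bigvee_k\E_k q_{\E_k}}$
is valid. It is coherent, having no assumptions. Apply [sub] and [con].
\qed

\medskip\noindent
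Every construct has been covered, and we have proved the following.

\begin{theorem}[Completeness]
\label{thm:complete}
Let assertions be arithmetical and subroutines proper. Relative to the
truths of arithmetic, every valid coherent judgement has a finite
derivation in NRB, whether or not its program is deterministic. In
particular, this holds for every valid triple about a program without free
labels.
\end{theorem}

\noindent
The derivation uses at most two rule instances for each node of the syntax
tree. The companion expressiveness theorem \cite[Theorem~3]{BP}, with
arithmetical assertions, is Proposition~\ref{prop:def}.

\begin{remark}
The proof also works for the refined model if [or] may have infinitely
many premises. Only the declaration case changes: argue as above with
$\{s\}$ and $\gamma(s)$ in place of $p$ and $\gamma$, and join the results
for $s\in p$ by [or]. In Proposition~\ref{prop:def}, give the unknowns
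extra arguments for the states at which the enclosing declarations were
entered. With Theorem~\ref{thm:sound}, a coherent judgement is then
derivable by Table~\ref{tab:rules} exactly when it is valid in the refined
model.
\end{remark}

It remains to show that none of the hypotheses of
Theorem~\ref{thm:complete} can be dropped. The examples below use
deterministic programs, and they allow the two omitted rules and infinite
families of premises. The programs contain no declarations and their
models do not depend on $g$. So the omitted rules preserve validity, and
derivable judgements about them are valid as in Theorem~\ref{thm:sound}.

Let $o$ be the state with all variables zero, and call a judgement
\emph{separating} if $o\in p$ and $o\notin q_\N$. If the conclusion of
[or], [con] or an omitted rule is separating, so is one of its premises.
Hence a derivation of a separating judgement about $C$ contains an
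instance of the rule belonging to $C$ with a separating conclusion.

\begin{example}[Assertions]
The grammar in \cite{BP} allows multiplication only by constants, although
the argument there appeals to the classical first-order definability of
loop preconditions. Linear assertions do not suffice. The phenomenon is
well known \cite{Wand}, and the following is a variant of an example of
Shoham \cite{Shoham}. Write conditionals for complementary guards, and let
$Q$ be
\[
\begin{array}{l}
\code{if}\ x\le n\ \code{then}\ (y{=}y+x;\ x{=}x+1)\\
\code{else\ if}\ y=0\ \code{then}\ (n{=}n+1;\ x{=}{-n})\\
\code{else}\ (n{=}0;\ x{=}0;\ y{=}0;\ \code{break}).
\end{array}
\]
From $o$, the loop $\code{do}\;Q$ sums the integers from $-n$ to $n$ for
$n=0,1,\dots$, always finds zero, and never exits. So the triple with
precondition $\{o\}$ and postcondition $\bot$ is valid, and it is
separating. A derivation would supply, through [do], an assertion $r$ that
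contains $o$, is closed under normal passes through $Q$, and contains no
state from which $Q$ breaks. For $n\ge0$ it follows that
\[
(n,x,y)=(n,0,-m)\text{ lies in }r\quad\Longleftrightarrow\quad m=n(n+1)/2,
\]
since that state is reached from $o$ and any other value of $m$ leads to
the break. If $r$ were linear, the triangular numbers would be definable
in linear arithmetic. But every set of natural numbers so definable is
eventually periodic \cite[\S3.2]{Enderton}.
\end{example}

\begin{example}[Subroutines]
Let $[h]$ be either $\code{skip}$ or $\code{call}\;h$. In both cases
$\code{call}\;h$ has no transitions, so
$\trip\top{\code{call}\;h}\bot$ is valid. A derivation would contain an
instance of [sub] with $o\in p$. Its premise is separating, as its normal
component is empty. For $\code{skip}$ that premise is invalid. For
$\code{call}\;h$ the argument repeats on a proper subderivation for ever,
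which is impossible.
\end{example}

\begin{example}[Coherence]
With $g_l=\bot$, the judgement
$g\triangleright\trip\top{\code{goto}\;l}{\G_l\top}$ is valid. It is not
derivable, because by induction every derivable judgement about
$\code{goto}\;l$ has either $p\subseteq g_l$ or all components of $q$ equal
to $\top$. The only step needing comment is [con], where validity and the
proviso give $p\subseteq q_{\G_l}\subseteq g_l$.

If the proviso $q_{\G_l}\subseteq g_l$ is removed from [con], then
coherence can be removed from Theorem~\ref{thm:complete}. Its only other
use was at [go], and one can now apply that rule under $g[l:=\top]$ and
pass to $g$ by [con].
\end{example}

\section{Summary}

With arithmetical assertions and proper subroutines, NRB is relatively
complete for coherent judgements, including those about nondeterministic
programs. The proof consists of one definability argument and one
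induction, in which each construct is handled by a single application of
its own rule, followed where necessary by the rule of consequence.

\end{document}
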